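# The best order of multiplication for interval matrix powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplication of interval matrices is not associative, so an enclosure of the $k$-th power depends on how the $k$ factors are bracketed. Binary exponentiation is one bracketing, and we ask how good the best one is. We work in exact arithmetic and measure the overestimation as the radius tends to zero. For an orthogonal midpoint, the classical source of the wrapping effect, we construct a bracketing whose overestimation is bounded in terms of the dimension $n$ alone. For fixed $n$ it needs $O(\log k)$ matrix products. The optimal bound is $\exp(\Theta(n\log^2 n))$. For a general midpoint whose dominant eigenvalues are nonzero and semisimple, with spectral projector $P$, bounded overestimation is attainable if and only if the powers of $|P|$ are bounded. A power of $k$ must be lost if and only if $\rho(|P|)>1$. If there is a single simple dominant eigenvalue, binary exponentiation is optimal up to a constant. Finally, if $P$ is irreducible and $\rho(|P|)>1$, a spectral decomposition with first-order accurate enclosures beats every bracketing beyond a change-point that is the same for all small radii.

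## 1. Introduction

The exact range of a power of an interval matrix is NP-hard to compute, already for the cube [8] (see [5] for special classes), so one settles for enclosures. Hartman, Hladík and Říha [6] compared two of them: binary exponentiation in interval arithmetic, and powering an interval spectral decomposition. In their experiments with general and symmetric matrices, the second method overtakes the first at some change-point in the exponent. Binary exponentiation is, however, only one of many ways to bracket a product, and different bracketings give different enclosures. This raises the question whether the loss is inherent in interval multiplication or is caused by badly placed brackets.

The loss is an instance of the wrapping effect, whose standard example is a rotation [12]. Successive multiplication by an interval matrix with midpoint $A$ propagates the radius by $|A|$, and so it typically loses a factor exponential in $k$; see [10] for the convergence of such powers. The usual remedies change the coordinates or the shape of the enclosing sets [9, 14]. The closest results known to us are the following.

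- Gambill and Skeel [1] showed that a balanced order of evaluation reduces exponential wrapping to polynomial wrapping. Repeated squaring is used to the same end in [2].
- Mihalache and Vigneron [11, §5.3.3] computed the typical loss of repeated squaring of a unimodular complex number in rectangular arithmetic. It amounts to about $k^{0.34}$.
- Revol [14] makes a divergent interval iteration converge by passing to one power with $\rho(|A^k|)<1$.

We are not aware of earlier work that optimizes over all bracketings.

We show that for orthogonal midpoints the polynomial loss can be replaced by a constant, and we find the order of the logarithm of the best constant (Theorem 5). For midpoints with nonzero semisimple dominant eigenvalues, we decide when the loss can be kept bounded (Theorem 8). For a single simple dominant eigenvalue we find its exact order (Theorem 9). We also prove the existence of the change-point, under assumptions on the dominant projector and on the accuracy of the decomposition (Corollary 11). We begin with notation.

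### 1.1. Interval notation

An interval matrix $\mathbf A=[A^c-A^\Delta,A^c+A^\Delta]$ has midpoint $A^c$ and radius $A^\Delta$. Inequalities and absolute values are entrywise. All matrices are $n\times n$ with $n\ge2$. We write $e$ for the vector of ones, $E=ee^T$, and $\rho(\cdot)$ for the spectral radius. As in [6], $[\mathbf A^k]$ is the interval hull of $\{A^k;\ A\in\mathbf A\}$, and enclosures are compared by the sum of radii $R(\mathbf B)=e^TB^\Delta e$. Rounding errors are ignored.

The ordinary interval product $\mathbf X\mathbf Y$ is inclusion isotone. It is contained in the midpoint–radius product [15], which has midpoint $X^cY^c$ and radius

$$|X^c|Y^\Delta+X^\Delta|Y^c|+X^\Delta Y^\Delta. \tag{1}$$

We prove upper bounds for (1) and lower bounds for the ordinary product, so all results hold for both.

Let $X\in\mathbf X$, $Y\in\mathbf Y$, $0\le U_1\le X^\Delta$ and $0\le U_2\le Y^\Delta$. Then $(\mathbf X\mathbf Y)^\Delta$ is at least each of

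$$|X|U_2+U_1|Y|-2U_1U_2,\qquad |X|U_2,\qquad U_1|Y|,\qquad U_1U_2. \tag{2}$$

Since radii add under summation, it suffices to check this for scalars. The last three bounds are then clear. For the first, take subintervals of radii $U_1,U_2$ containing $X,Y$. Their midpoints satisfy $|x|\ge|X|-U_1$ and $|y|\ge|Y|-U_2$, and their product has radius at least $|x|U_2+U_1|y|$.

## 2. Bracketing of an interval matrix power

A *bracketing* $\mathcal T$ of order $k$ is an ordered binary tree with $k$ leaves in which every inner node has two children. Putting $\mathbf A$ at the leaves and multiplying at the inner nodes gives an enclosure $\mathcal T(\mathbf A)\supseteq[\mathbf A^k]$.

The *size* of a node is the number of leaves below it. The *siblings of a leaf* are the siblings of the nodes on the path from the root to that leaf, and their number is the *depth* of the leaf. The *cost* of $\mathcal T$ is the number of products needed when equal subtrees are evaluated once. No depth exceeds the cost. By *binary exponentiation* we mean the bracketing that splits each node of size $a$, where $2^m<a\le2^{m+1}$, into sizes $2^m$ and $a-2^m$.

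For a real matrix $A$ put $\mathbf A_\varepsilon=[A-\varepsilon E,A+\varepsilon E]$ and define the *wrapping factors*

$$w(A,\mathcal T)=\lim_{\varepsilon\to0^+}\frac{R(\mathcal T(\mathbf A_\varepsilon))}{R([\mathbf A_\varepsilon^k])}\ge1,\qquad W_k(A)=\min_{\mathcal T\text{ of order }k}w(A,\mathcal T).$$

The problem is the following.

> *Determine the growth of $W_k(A)$ in $k$, and find good bracketings of low cost.*

Multiplying $A$ by a nonzero scalar does not change $w$. The following standing assumption therefore covers every nonzero diagonalizable matrix.

> **Assumption.** *$\rho(A)=1$, and the eigenvalues of modulus one are semisimple.*

Let $\exp(2\pi i\theta_j)$, $j=1,\dots,d$, be the distinct eigenvalues of modulus one, and let $P_j$ be their spectral projectors. Put

$$P=\sum_jP_j,\qquad s=\rho(|P|)\ge1,\qquad \delta(a)=\max_j\operatorname{dist}(a\theta_j,\mathbb Z).$$

The function $\delta$ is even and subadditive on $\mathbb Z$, and $\delta\le1/2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $A$ and may change from line to line.

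The matrices $G_a=\sum_j\exp(2\pi ia\theta_j)P_j$ are bounded. They satisfy $P=G_{-a}A^a=A^aG_{-a}$, and $A^a-G_a$ decays geometrically. Hence there is $\kappa\in(0,1)$ such that for all $a\ge0$

$$|A^a-P|\le C(\delta(a)+\kappa^a)E,\qquad |A^a|e\ge c|P|e,\qquad e^T|A^a|\ge c\,e^T|P|. \tag{3}$$

### 2.1. Estimating the radius

Define $F(\mathcal T)=E$ for a single leaf. If the root has subtrees $\mathcal T_1,\mathcal T_2$ of sizes $a,b$, put

$$F(\mathcal T)=F(\mathcal T_1)|A^b|+|A^a|F(\mathcal T_2).$$

We call $|A^{a_1}|\cdots|A^{a_l}|$, where all $a_i\ge1$, an *$l$-product*. Expanding the recursion gives

$$F(\mathcal T)=\sum_{\text{leaves}}\Pi'E\,\Pi'', \tag{4}$$

where $\Pi'$ and $\Pi''$ are the products formed from the sizes of the left and the right siblings of the leaf.

**Observation 1.** *We have $w(A,\mathcal T)=e^TF(\mathcal T)e/H_k$, where $H_k$ does not depend on $\mathcal T$ and $ck\le H_k\le Ck$. If $A$ is orthogonal, then $nk\le H_k\le n^3k$.*

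*Proof.* By (1), (2) and induction, $\mathcal T(\mathbf A_\varepsilon)^\Delta=\varepsilon F(\mathcal T)+O(\varepsilon^2)$. Also $R([\mathbf A_\varepsilon^k])=\varepsilon H_k+O(\varepsilon^2)$, where

$$H_k=\sum_{i,j}\max_{|B|\le E}\Big|\sum_{a+b=k-1}(A^aBA^b)_{ij}\Big|.$$

Thus $H_k\le\sum_{a+b=k-1}(e^T|A^a|e)(e^T|A^b|e)$. The choice $B=A/\max_{i,j}|A_{ij}|$ gives $H_k\ge k\,e^T|A^k|e/\max_{i,j}|A_{ij}|$. Finally, $1\le e^T|A^a|e\le C$ for all $a$, and $n\le e^T|A^a|e\le n^{3/2}$ in the orthogonal case. ∎

The next bound holds for all radii.

**Lemma 2.** *Let $\|\cdot\|$ be a submultiplicative norm that is monotone on nonnegative matrices, and put $g(a)=\max\{1,\|\,|A^a|\,\|\}$. Let $\mathcal T$ have order $k$, and suppose that the sibling sizes $a_i$ of every leaf satisfy $\prod_ig(a_i)\le K$. Then every $\mathbf A$ with midpoint $A$ satisfies*

$$\|\mathcal T(\mathbf A)^\Delta\|\le(1+\|A^\Delta\|)^{Kk}-1.$$

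*Proof.* Use the product (1), so that a node of size $a$ has midpoint $A^a$. Let $r$ be the norm of the radius at an inner node, and let $r_1,r_2$ be the norms at its children, of sizes $a,b$. By (1) and Bernoulli's inequality,

$$1+r\le(1+g(b)r_1)(1+g(a)r_2)\le(1+r_1)^{g(b)}(1+r_2)^{g(a)}.$$

By induction, $\log(1+r)$ at the root is at most $\log(1+\|A^\Delta\|)\sum_{\text{leaves}}\prod_ig(a_i)$. ∎

### 2.2. Finding good exponents

By (3), multiplication by $A^a$ acts almost like multiplication by $P$ when $a$ is large and $\delta(a)$ is small. We therefore replace the powers of two by exponents with small $\delta$. Put $q_0=1$, and let $q_{m+1}$ be an integer in $(\frac32q_m,2q_m]$ that minimizes $\delta$.

Individual values $\delta(q_m)$ can be large, even for very large $m$. The following recurrence argument shows that few of them are, with no Diophantine condition on $\theta$.

**Lemma 3.** *For every $\theta\in\mathbb R^d$ and $0<t\le1$, at most $6d\log_2(1/t)$ indices $m\ge1$ satisfy $\delta(q_m)>t$. Consequently, for nondecreasing $f\ge0$,*

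$$\sum_{m\ge0}f(\delta(q_m))\le\sum_{j\ge0}f\big(2^{-j/(6d)}\big).$$

*Proof.* On the torus $\mathbb R^d/\mathbb Z^d$, let $\Omega(N)$ be the volume of the union of the closed cubes of side $t$ centered at $a\theta$, $0\le a<N$. Then $\Omega$ is nondecreasing and $t^d\le\Omega\le1$. Put $N_m=\lceil q_m/4\rceil$.

Suppose $\delta(q_{m+1})>t$. All differences between the blocks $\{2q_m-N_m+1,\dots,2q_m\}$ and $\{0,\dots,N_m-1\}$ lie in $(\frac32q_m,2q_m]$, where $\delta>t$. So the unions of cubes belonging to the two blocks are disjoint translates of each other. Since $q_{m+6}>11q_m$, we get

$$\Omega(N_{m+6})\ge\Omega(2q_m+1)\ge2\,\Omega(N_m).$$

This happens at most $d\log_2(1/t)$ times in each residue class of $m$ modulo 6, which proves the first claim. It follows that the $j$-th largest of the values $\delta(q_m)$, $m\ge1$, is at most $2^{-j/(6d)}$. The term $j=0$ accounts for $m=0$. ∎

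### 2.3. Constructing the bracketing

Using all the $q_m$ would give cost $O(\log^2k)$. Algorithm 1 keeps only a few of them as the bases of a mixed-radix system. This resembles Ostrowski's numeration by continued fraction denominators in the case $d=1$.

**Algorithm 1** (Bracketing of the $k$-th power).

*Input:* $\theta\in\mathbb R^d$, $k\ge2$, and a parameter $L\ge2$.

1. Let $M$ satisfy $q_M<k\le q_{M+1}$. Let $\ell_m$ be the largest $\ell\in\{1,\dots,m+1\}$ with $2^\ell L\sqrt{\delta(q_m)}\le1$. If there is none, put $\ell_m=1$.
2. Put $m_0=0$ and write $y_j=m_j+\ell_{m_j}$. While $y_j\le M$, let $m_{j+1}$ be an index $m\le y_j$ that maximizes $m+\ell_m$. Let $m_{p-1}$ be the last index chosen. Put $b_j=q_{m_j}$ for $j<p$, and $b_p=k$.
3. Let $\mathcal S_1$ be a leaf. An integer $a$ with $2b_j\le a<2b_{j+1}$ is said to have *level* $j$. Write it as $a=zb_j+r$ with $b_j\le r<2b_j$. Let $\mathcal S_a$ be the product of the $z$-th power of $\mathcal S_{b_j}$ and of $\mathcal S_r$. The $z$-th power is bracketed by Yao's method [16], recalled below.
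4. Return $\mathcal S_k$.

In step 2, the candidate $m=y_j$ shows that $y_{j+1}>y_j$. Every $m\le m_j$ has $m+\ell_m\le y_j$, so $m_{j+1}>m_j$. Since $q_{m+1}\le2q_m$, we obtain

$$b_j<b_{j+1}\le2^{\ell_{m_j}}b_j\qquad(0\le j<p).$$

In step 3 we thus have $1\le z<Z_j:=2^{\ell_{m_j}+1}$. Each of $b_j$ and $r$ equals 1 or has level below $j$, so the recursion is well defined.

**Proposition 4.** *The bracketing $\mathcal S_k$ has cost at most $C(d,L)\log k$. The sibling sizes $a_i$ of every leaf satisfy*

$$\sum_i\log(1+L\delta(a_i))\le C_0\,d\log^2L,\qquad \sum_i\kappa^{a_i}\le C(\kappa)\quad\text{for all }\kappa\in(0,1),$$

*where $C_0$ is absolute. None of the constants depends on $\theta$ or $k$.*

*Proof. The first sum.* The function $\omega(a)=\log(1+L\delta(a))$ is even and subadditive. We show by induction on $j$ that, for $a<2b_j$, every leaf of $\mathcal S_a$ satisfies

$$\sum_i\omega(a_i)\le\omega(a)+\Sigma_j,\qquad\text{where }\Sigma_j=2\sum_{i<j}Z_i\,\omega(b_i).$$

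The case $j=0$ is trivial. Let $a=zb_j+r$ have level $j$.

A leaf of $\mathcal S_r$ has one new sibling, of size $zb_j$. Its sum is at most $z\omega(b_j)+\omega(r)+\Sigma_j$.

A leaf of a copy of $\mathcal S_{b_j}$ has a new sibling of size $r$. Its other new siblings have sizes that are multiples of $b_j$ and add up to $(z-1)b_j$. Its sum is at most $\omega(r)+(z-1)\omega(b_j)+\omega(b_j)+\Sigma_j$, which is the same bound.

Since $\omega(r)\le\omega(a)+z\omega(b_j)$, the induction is complete.

Put $f(x)=4\log(1+Lx)+2\sqrt x$. Distinguishing $\ell_{m_j}=1$ from $\ell_{m_j}>1$, we get $Z_j\omega(b_j)\le f(\delta(b_j))$. By Lemma 3, $\Sigma_p\le2\sum_{j\ge0}f(2^{-j/(6d)})$. The terms with $j\le6d\log_2L$ are $O(\log L)$ each, and the others add up to $O(d)$. Together with $\omega(k)\le\log(1+L)$, this gives the first bound.

*The second sum.* A path passes each level $j$ at most once. There it gets at most $z<2^{m_j+2}$ siblings, each of size at least $b_j\ge(3/2)^{m_j}$. So the sum is at most $\sum_m2^{m+2}\kappa^{(3/2)^m}<\infty$.

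*The number of bases.* Implied constants now depend on $d$ and $L$. If $\ell_m\le J$ for an integer $J\ge1$, then $m<J$ or $\delta(q_m)>2^{-2J-2}L^{-2}$. By Lemma 3, at most $C_1J$ indices satisfy $\ell_m\le J$, where $C_1=C_1(d,L)$.

Consider the steps $j$ with $J\le y_{j+1}-y_j<2J$. By the choice of $m_{j+1}$, every index $m\in(y_j-J,y_j]$ has $\ell_m<3J$. These windows are disjoint, and each of them except possibly the first contains $J$ nonnegative integers. So there are at most $1+3C_1$ such steps. We always have $1\le y_{j+1}-y_j\le M+1$. Summing over $J=1,2,4,\dots$ gives $p=O(\log(M+2))$.

*The cost.* We need $\mathcal S_a$ only when $a$ is one of $b_1,\dots,b_p$ or one of their successive remainders. There are at most $p$ such numbers at each level. At level $j$ we therefore need at most $p$ powers of $\mathcal S_{b_j}(\mathbf A)$, with exponents below $2^{t_j}$, where $t_j=\lceil\log_2(2b_{j+1}/b_j)\rceil$.

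Yao's method first computes the powers with exponents $2^i$, $i<t_j$, by squaring. It then expands each exponent in base $2^h$ and regroups it:

$$z=\sum_iz_i2^{hi}=\sum_{v=1}^{2^h-1}\ \sum_{i:\,z_i\ge v}2^{hi}.$$

The inner index sets are nested, so each exponent needs at most $t_j/h+2^h$ further products. Since $\sum_jt_j\le\log_2k+2p$, the total cost is at most

$$(\log_2k+2p)(1+p/h)+p^2(2^h+1).$$

For $h=\lceil\frac12\log_2(M+2)\rceil$ this is $O(\log k)$, because $M=O(\log k)$. ∎

## 3. Comparing the methods for interval matrix powers

### 3.1. Powers with an orthogonal midpoint

**Theorem 5.** *There are absolute constants $c,C>0$ with the following properties, where $K_n=\exp(Cn\log^2n)$.*

*(a) For every orthogonal $Q$ and every $k\ge2$ there is a bracketing $\mathcal T$ of order $k$ and cost $O_n(\log k)$ such that every $\mathbf A$ with midpoint $Q$ satisfies*

$$\|\mathcal T(\mathbf A)^\Delta\|_2\le(1+\|A^\Delta\|_2)^{K_nk}-1.$$

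*In particular, $W_k(Q)\le nK_n$.*

*(b) For every sufficiently large $n$ there are an orthogonal circulant matrix $Q$ and an exponent $k$ with $W_k(Q)\ge\exp(cn\log^2n)$.*

*Proof.* (a) We have $\|\,|Q^a|\,\|_2\le1+\|Q^a-I\|_F\le1+2\pi\sqrt n\,\delta(a)$. Apply Proposition 4 with $L=2\pi\sqrt n$ and $d\le n$, and then Lemma 2. The bound on $W_k$ follows from $R(\mathbf B)\le n\|B^\Delta\|_2$, $\|E\|_2=n$ and $H_k\ge nk$.

(b) Put $d=\lfloor(n-1)/2\rfloor$, so that $n\le3d$ for large $n$. For $\phi\in\mathbb R^d/\mathbb Z^d$, let $Q(\phi)$ be the circulant matrix whose eigenvalues, in the Fourier order, are $\lambda_j=\exp(2\pi i\phi_j)$ and $\lambda_{n-j}=\overline{\lambda_j}$ for $1\le j\le d$, and 1 otherwise. It is real and orthogonal, and $Q(\phi)^a=Q(a\phi)$. Let $x(\phi)$ be its first row. We choose $\phi$ uniformly at random and bound the probability that $\|x(\phi)\|_1\le L:=n^{1/4}$.

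We use Maurey's sampling argument [13]. A vector of 1-norm at most $L$ is the mean of a random vector whose values are $0$ and $\pm L$ times the coordinate vectors. The average of $m=\lceil n^{3/4}\rceil$ independent samples has mean square error at most $L^2/m$. So all such vectors are covered by $(2n+1)^m$ Euclidean balls of radius $\eta=n^{-1/8}$.

Fix one ball, and let $\hat y_j$ be the eigenvalues of the circulant matrix whose first row is its center. If $x(\phi)$ lies in the ball, Parseval's identity gives

$$\sum_{j=1}^d|\lambda_j-\hat y_j|^2\le n\eta^2\le3d\eta^2.$$

Hence $|\lambda_j-\hat y_j|\le3\eta$ for at least $d/2$ indices $j\le d$. These events are independent, and each has probability at most $3\eta$. Therefore

$$\Pr\big(\|x(\phi)\|_1\le L\big)\le(2n+1)^m\,2^d\,(3\eta)^{d/2}=n^{-n/32+o(n)}.$$

Let $k=2^{\lfloor(n/40)\log_2n\rfloor}$. Each $a\phi$ with $a\ge1$ is uniformly distributed. By the union bound, some $\phi$ has $\|x(a\phi)\|_1>L$ for all $1\le a\le k$.

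For $Q=Q(\phi)$ we then have $|Q^a|E=E|Q^a|\ge LE$ for these $a$. The average depth of a leaf is at least $\log_2k$, so (4) and convexity give $F(\mathcal T)\ge kL^{\log_2k}E$ for every $\mathcal T$. By Observation 1, $W_k(Q)\ge L^{\log_2k}/n$. ∎

**Example 6.** Let $Q$ be the plane rotation by the angle $\varphi$, and put $g(x)=|\cos x|+|\sin x|$. Then $|Q^a|E=E|Q^a|=g(a\varphi)E$. Successive multiplication loses a factor of at least $g(\varphi)^{k-1}/(2k)$. Binary exponentiation with $k=2^m$ gives $F=k\prod_{i<m}g(2^i\varphi)\,E$. By the ergodic theorem, this product is $k^{0.34\ldots+o(1)}$ for almost all $\varphi$, as computed in [11].

Now take $\varphi=\pi\chi/2$ with $\chi=(\sqrt5-1)/2$. For the Fibonacci numbers $f_1=f_2=1,\ f_3=2,\dots$, obtain the power $f_{m+1}$ as the product of the powers $f_m$ and $f_{m-1}$. The numbers $g_m=g(f_m\varphi)=g(\pi\chi^m/2)$ are nonincreasing. The recursion for $F$ then gives $F\le k\big(\prod_{m\ge1}g_m\big)E<4.3\,kE$. So the wrapping factor is below 9 for every Fibonacci exponent $k$.

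### 3.2. Powers with a general midpoint

The lower bounds rest on the fact that no long product can avoid returning close to $P$.

**Lemma 7.** *For every $\nu\in(0,1)$ there is $N$ with the following property. If $m\ge1$ and $l\ge mN$, then every $l$-product is at least $\nu^m|A^a|\,|P|^m|A^b|$ for some $a,b\ge0$.*

*Proof.* By (3), there are integers $a_0,J\ge1$ such that $|A^a|\ge\nu|P|$ whenever $a\ge a_0$ and $\delta(a)\le1/J$. Put $N=a_0J^d$ and divide the torus into $J^d$ cubes of side $1/J$.

For the product $|A^{a_1}|\cdots|A^{a_l}|$, consider the points $(a_1+\dots+a_i)\theta$ with $i=0,a_0,2a_0,\dots,mN$. There are $mJ^d+1$ of them, so some $m+1$ lie in one cube. Cut the product at these places and use $|X||Y|\ge|XY|$ within each piece. Each of the $m$ inner pieces is at least $\nu|P|$. ∎

**Theorem 8.** *Under the Assumption, exactly one of the following cases occurs.*

*(i) The powers of $|P|$ are bounded. Then $W_k(A)=O(1)$. Moreover, for each $k\ge2$ there is a bracketing $\mathcal T$ of order $k$ and cost $O(\log k)$ such that every $\mathbf A$ with midpoint $A$ satisfies*

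$$R(\mathcal T(\mathbf A))\le C\big(\exp(CkR(\mathbf A))-1\big).$$

*(ii) The powers of $|P|$ are unbounded and $\rho(|P|)=1$. Then $W_k(A)\to\infty$ and $W_k(A)=k^{o(1)}$.*

*(iii) $\rho(|P|)>1$. Then $W_k(A)\ge ck^\gamma$ for some $\gamma>0$.*

*Proof. Upper bounds.* Let $\mu\ge1$ be such that the powers of $|P|/\mu$ are bounded. The vector norm

$$\|x\|_*=\sup_{m\ge0}\mu^{-m}\big\|\,|P|^m|x|\,\big\|_\infty$$

is monotone. Its induced matrix norm is monotone on nonnegative matrices and satisfies $\|\,|P|\,\|_*\le\mu$. By (3), the function $g$ of Lemma 2 for this norm satisfies

$$\log g(a)\le\log\mu+C_\mu\big(\log(1+2\delta(a))+\kappa^a\big). \tag{5}$$

Take the bracketing of Proposition 4 with $L=2$. It does not depend on $\mu$, and its depths are at most $C\log k$. So Lemma 2 applies with $K=C'_\mu\,\mu^{C\log k}$. In case (i) take $\mu=1$. In case (ii) take $\mu>1$ arbitrarily close to 1.

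*Lower bounds.* By (4),

$$e^TF(\mathcal T)e=\sum_{\text{leaves}}(e^T\Pi'e)(e^T\Pi''e).$$

Every factor here is at least 1, because each product dominates some $|A^a|$. At most $k/2$ leaves have depth at most $\log_2k-1$. For each of the other leaves, $\Pi'$ or $\Pi''$ has at least $\frac12(\log_2k-1)$ factors. Lemma 7, (3) and Observation 1 give

$$W_k(A)\ge c\,\nu^m\,e^T|P|^{m+2}e\qquad\text{whenever }\ \tfrac12(\log_2k-1)\ge mN(\nu),$$

with $c$ independent of $\nu$ and $m$.

In case (ii), the powers $|P|^m$ are nondecreasing because $|P|=|P^2|\le|P|^2$. Hence $e^T|P|^me\to\infty$. Taking $\nu=2^{-1/m}$ for arbitrarily large $m$ shows that $W_k(A)\to\infty$.

In case (iii), we have $e^T|P|^me\ge s^m$. Fix $\nu$ with $\nu s>1$ and take the largest admissible $m$, which is of order $\log k$. ∎

Case (i) contains all diagonalizable matrices whose eigenvalues have the same nonzero modulus, since then $P=I$. Case (ii) occurs for

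$$A=P=\begin{pmatrix}1/2&1/2&1\\1/2&1/2&-1\\0&0&1\end{pmatrix}.$$

### 3.3. Powers with a simple dominant eigenvalue

**Theorem 9.** *Suppose that $\rho(A)=1$ and that $A$ has exactly one eigenvalue of modulus one, counted with multiplicity. Let $u,v$ be right and left eigenvectors for it with $v^Tu=1$. Then $s=\sum_i|u_iv_i|$ and*

$$W_k(A)=\Theta\big(k^{\log_2s}\big).$$

*Binary exponentiation attains this order.*

*Proof.* Replacing $A$ by $-A$ if necessary, we may assume that the eigenvalue is 1. Then $\delta\equiv0$, $P=uv^T$ and $|P|^2=(|v|^T|u|)\,|P|$, which gives the formula for $s$.

In binary exponentiation a leaf has at most $\lceil\log_2k\rceil$ siblings. With at most one exception, their sizes are distinct powers of two. So (5) with $\mu=s$ and Lemma 2 give the upper bound.

For the lower bound we may assume $\gamma:=\log_2s>0$. Put $\psi(\mathcal T)=|v|^TF(\mathcal T)|u|$. From $v^TA^a=v^T$ and (3) we get

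$$|v|^T|A^a|\ge|v|^T,\qquad |v|^T|A^a|\ge s(1-C\kappa^a)|v|^T.$$

By Lemma 7 with $\nu s>1$, there is $l_0$ such that every $l$-product $\Pi$ with $l\ge l_0$ satisfies $|v|^T\Pi\ge2s|v|^T$. The analogous inequalities hold for $|u|$. In particular, $\psi$ is positive and does not decrease from a subtree to the whole tree.

Put $\beta=\min\{\gamma,1/4\}$ and $f(k)=k^{1+\gamma}+k^{1+\gamma-\beta}$. Fix a large $k_0$, and choose $c_0>0$ so that $\psi(\mathcal T)\ge c_0f(k)$ for all $\mathcal T$ of order $k\le k_0$. We extend this inequality to $k>k_0$ by induction. Descend $2l_0$ times from the root, always to a larger child.

Suppose first that all the siblings passed have size below $\sqrt k$. Then we reach a subtree of size at least $k/2$, and at least $l_0$ of the siblings lie on one side. Hence $\psi(\mathcal T)\ge2s\,c_0f(k/2)\ge c_0f(k)$.

Otherwise, consider the first node on this path whose children both have sizes $a,b\ge\sqrt k$. Then $a+b\ge k-2l_0\sqrt k$. For $t\ge1$, convexity gives $s(a^t+b^t)\ge2^{1+\gamma-t}(a+b)^t$. Therefore

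$$\psi(\mathcal T)\ge s(1-C\kappa^{\sqrt k})\,c_0\big(f(a)+f(b)\big)\ge c_0\big(1-Ck^{-1/2}\big)\big(k^{1+\gamma}+2^\beta k^{1+\gamma-\beta}\big).$$

Since $0<\beta<1/2$, this is at least $c_0f(k)$ when $k_0$ is large. The required size of $k_0$ does not depend on $c_0$.

Finally, $e^TF(\mathcal T)e\ge c\,\psi(\mathcal T)$, and Observation 1 completes the proof. ∎

### 3.4. Comparison with the spectral decomposition

To obtain a change-point that does not depend on the radius, we need a lower bound that is uniform in $\varepsilon$ and $k$.

**Theorem 10.** *Under the Assumption, let $P$ be irreducible and $\rho(|P|)>1$. Then there are $c,\gamma>0$ such that, for all $0<\varepsilon\le1$ and all bracketings $\mathcal T$ of any order $k$,*

$$R(\mathcal T(\mathbf A_\varepsilon))\ge c\,\varepsilon k^{1+\gamma}\exp\big(c\,\varepsilon^{1/(1+\gamma)}k\big).$$

*Proof.* The matrix $|P|$ has a positive Perron vector, so $|P|^me\ge cs^me$. By (3), $|A^a|e\ge ce$ for all $a\ge0$. The same holds for $e^T$ on the left. By Lemma 7 there is $l_0$ such that every $l_0$-product $\Pi$ satisfies $\Pi e\ge2e$ and $e^T\Pi\ge2e^T$. Put $\sigma=2^{1/l_0}$.

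We use an invariant convex set, in the spirit of the antinorms of [4]. Let $\mathcal K$ be the convex hull of the matrices $\sigma^{-l-r}\Pi'E\Pi''$, where $\Pi'$ is an $l$-product, $\Pi''$ is an $r$-product, and $0\le l,r<l_0$. The set $\mathcal K$ contains $E$ and has two further properties.

- For $U\in\mathcal K$ and $a\ge1$, each of $|A^a|U$ and $U|A^a|$ dominates a member of $\sigma\mathcal K$. It suffices to check this on the generators. When a product reaches length $l_0$, it can be replaced by the factor $2=\sigma^{l_0}$.
- We have $cE\le U\le CE$ on $\mathcal K$. Hence there are $c_2>0$ and $C_2\ge1$ with $c_2U\le U_1U_2\le C_2U$ for all $U,U_1,U_2\in\mathcal K$.

Call $\mathcal T$ *$x$-wide* if $\mathcal T(\mathbf A_\varepsilon)^\Delta\ge xU$ for some $U\in\mathcal K$. Suppose that the two subtrees at the root are $x$-wide and $y$-wide. By (2) and the convexity of $\mathcal K$, the tree is $z$-wide for each of

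$$z=\sigma(x+y)-2C_2xy,\qquad z=\sigma\max\{x,y\},\qquad z=c_2xy. \tag{6}$$

Define $\gamma>0$ by $2^\gamma=(1+\sigma)/2$, and put $\eta=(\sigma-2^\gamma)/C_2\le1$. For $x,y\le\eta$, the first value in (6) is at least $2^\gamma(x+y)$.

*Small exponents.* Every $\mathcal T$ of order $k$ is $\min\{\eta,\varepsilon k^{1+\gamma}\}$-wide. This holds for a leaf. In the induction step, use the second value in (6) if the minimum equals $\eta$ for one of the subtrees. Otherwise use the first value together with $2^\gamma(a^{1+\gamma}+b^{1+\gamma})\ge(a+b)^{1+\gamma}$.

*Intermediate exponents.* Put $k_1=\varepsilon^{-1/(1+\gamma)}\ge1$. Descending $j$ times to a larger child shows that $\mathcal T$ is $\sigma^j\eta$-wide if $k\ge2^jk_1$. Fix $j\ge0$ with $c_2\sigma^j\eta\ge\sigma^2$, and put $k_2=2^jk_1$.

*Large exponents.* If $k\ge k_2$, then $\mathcal T$ is $c_2^{-1}\sigma^{k/k_2}$-wide. For $k\le2k_2$ this follows from the previous step. For $k>2k_2$ we use induction, noting that a larger child has size at least $k_2$. If the other child does too, use the third value in (6). Otherwise use the second.

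Put $t=k/k_1$. We have shown that $\mathcal T$ is $\min\{\eta,t^{1+\gamma}\}$-wide, and that it is $c_2^{-1}\sigma^{t/2^j}$-wide when $t\ge2^j$. The constants do not depend on $\varepsilon$. Hence $\mathcal T$ is $ct^{1+\gamma}\exp(ct)$-wide for a small $c>0$, which is the claim. ∎

The method of [6] computes enclosures $\mathbf\Lambda$, $\mathbf V$ and $\mathbf V^{-1}$ of the eigenvalues, the eigenvector matrix and its inverse. It returns $\mathbf V\mathbf\Lambda^k\mathbf V^{-1}$, evaluated in centered circular arithmetic. We call the enclosures for $\mathbf A_\varepsilon$ *first-order accurate* if they lie within $O(\varepsilon)$ of the factors of a fixed diagonalization $A=V\Lambda V^{-1}$. The Bauer–Fike discs used in [6] meet this requirement for $\mathbf\Lambda$. For the other two factors it is a condition on the linear solver.

**Corollary 11.** *In the setting of Theorem 10, suppose that the spectral method uses first-order accurate enclosures. Then there are $C,\varepsilon_0>0$ such that*

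$$\frac{R(\mathbf V\mathbf\Lambda^k\mathbf V^{-1})}{R(\mathcal T(\mathbf A_\varepsilon))}\le Ck^{-\gamma}$$

*for all $0<\varepsilon\le\varepsilon_0$, all $k$, and all bracketings $\mathcal T$ of order $k$. Thus the spectral method is tighter than every bracketing once $k>C^{1/\gamma}$.*

*Proof.* The $k$-th power of a disc with center $z$ and radius $r$ has center $z^k$ and radius $(|z|+r)^k-|z|^k$. Here $r=O(\varepsilon)$ and $|z|\le1+O(\varepsilon)$. Hence the numerator is at most $C\varepsilon k\exp(C\varepsilon k)$. For small $\varepsilon$ we have $C\varepsilon\le c\,\varepsilon^{1/(1+\gamma)}$, and Theorem 10 applies. ∎

### 3.5. Discussion of the results

For irreducible $P$, the condition $\rho(|P|)>1$ is easy to interpret. If it fails, then $P$ is diagonally similar to $|P|$ by Wielandt's theorem [7, §8.4], and so $P$ has rank one by the Perron–Frobenius theorem. The condition therefore holds unless $P=uv^T$ with all $u_iv_i>0$. In particular, it holds for a dominant pair of complex eigenvalues with irreducible $P$.

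The condition cannot be dropped from Corollary 11. If $A>0$ and $\varepsilon$ is small, every bracketing gives the exact hull in ordinary interval arithmetic, and no change-point exists. For a symmetric midpoint with a single simple dominant eigenvalue we also have $s=1$, so binary exponentiation has a bounded wrapping factor. The change-points reported in [6] for general and for symmetric matrices thus have different causes. Our results do not predict their numerical values.

Theorem 5 is a statement about interval multiplication. For an orthogonal midpoint, a direct estimate in the spectral norm already gives an enclosure of radius $(1+\|A^\Delta\|_2)^k-1$. What is new is that plain entrywise arithmetic, with no change of coordinates, matches this up to a constant multiple of $k$. By part (b), that constant must be very large in high dimension.

Algorithm 1 uses only the arguments of the dominant eigenvalues. Errors in them can affect the width of the enclosure, but never its validity. Our cost counts only interval matrix products and does not include the search for the numbers $q_m$. The upper bounds remain valid if squares are evaluated by their exact hull, as in [8], but the lower bounds are not claimed for that variant.

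## 4. Conclusions

For midpoints with nonzero semisimple dominant eigenvalues, the matrix $|P|$ decides whether the wrapping effect in interval matrix powers is inherent. If its powers are bounded, as they are for all rotations, suitable brackets reduce the effect to a constant at logarithmic cost. If its spectral radius exceeds one, every bracketing loses a power of $k$. In that case, for irreducible $P$ and small radii, a first-order accurate spectral decomposition is provably better for all large exponents.

Two questions remain open. The first is the exact exponent in Theorem 8(iii) when the dominant eigenvalues form a complex pair. The second concerns products of different interval matrices with orthogonal midpoints. Our construction uses the fact that all factors are equal, and we do not know the best wrapping factor without it.

## References

[1] T. N. Gambill, R. D. Skeel, Logarithmic reduction of the wrapping effect with application to ordinary differential equations, SIAM J. Numer. Anal. 25 (1988) 153–162.

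[2] A. Goldsztejn, A. Neumaier, On the exponentiation of interval matrices, Reliab. Comput. 20 (2014) 53–72; earlier version [3].

[3] A. Goldsztejn, On the exponentiation of interval matrices, arXiv:0908.3954 (2009).

[4] N. Guglielmi, V. Protasov, Exact computation of joint spectral characteristics of linear operators, Found. Comput. Math. 13 (2013) 37–97.

[5] D. Hartman, M. Hladík, Complexity of computing interval matrix powers for special classes of matrices, Appl. Math. 65 (2020) 645–663.

[6] D. Hartman, M. Hladík, D. Říha, Computing the spectral decomposition of interval matrices and a study on interval matrix powers, arXiv:1912.05275 (2019).

[7] R. A. Horn, C. R. Johnson, Matrix Analysis, Cambridge University Press, Cambridge, 1985.

[8] O. Kosheleva, V. Kreinovich, G. Mayer, H. T. Nguyen, Computing the cube of an interval matrix is NP-hard, in: Proc. ACM Symposium on Applied Computing, 2005, pp. 1449–1453.

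[9] R. Lohner, On the ubiquity of the wrapping effect in the computation of error bounds, in: Perspectives on Enclosure Methods, Springer, 2001, pp. 201–217.

[10] G. Mayer, On the convergence of powers of interval matrices, Linear Algebra Appl. 58 (1984) 201–216.

[11] N. Mihalache, F. Vigneron, How to split a tera-polynomial, arXiv:2402.06083 (2024).

[12] R. E. Moore, Interval Analysis, Prentice-Hall, Englewood Cliffs, 1966.

[13] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. 5, École Polytechnique, Palaiseau.

[14] N. Revol, Affine iterations and wrapping effect: various approaches, arXiv:2201.00513 (2022).

[15] S. M. Rump, Fast and parallel interval arithmetic, BIT 39 (1999) 534–554.

[16] A. C. Yao, On the evaluation of powers, SIAM J. Comput. 5 (1976) 100–103.
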